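\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}

\title{Complete Identification of Recurrent Networks with Unknown\\ Rate Functions via Burst-Triggered Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the law of a single spike train determines a strongly connected Galves-L\"ocherbach network: the number of neurons, all synaptic weights and all rate functions, up to labels and units of potential. There is no exceptional set of parameters. The rate functions are unknown, may differ between neurons, and range over a nonparametric class containing the usual analytic sigmoids. In a network with an arbitrary graph, one spike train determines every synaptic gain in the recurrent component of the recorded neuron.

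The proof extrapolates spike-triggered statistics in the length of a burst. It yields a consistent classifier for synapses of which neither endpoint is recorded. Explicit examples show that identification can fail outside the recurrent component, and that it can fail for piecewise linear rate functions.
\end{abstract}

\section{Introduction}

Rigorous inference of the interaction graph in the Galves-L\"ocherbach model \cite{GL,HL} has concentrated on synapses between recorded neurons \cite{DGLO,DGNP,DGNPP}. De Santis \cite{DS} anchors observation windows of width $\Delta$ to the spikes of a target neuron $i$. As $\Delta\to0^+$, his statistic isolates the gain $\phi_i(w^{j\to i})-\phi_i(0)$ of the synapse from a second recorded neuron $j$. The rest of the network appears as interference, which the limit removes. Almost all synapses of a real circuit belong to this unrecorded part, so it is natural to ask how much of it can be recovered from the interference.

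The main difficulty is that the spike-triggered method relies on seeing a reset, and hidden resets are never seen. Moreover, the number of hidden neurons and their rate functions are unknown. Several of them may be exactly alike, and excitatory and inhibitory pathways may cancel. Such coincidences occur in the standard examples with weights in $\{-1,0,1\}$, and an argument for generic parameters would not cover them.

We obtain three results from the spike train of one neuron. First, in an arbitrary network, its law determines the size and the whole gain matrix of the recurrent component of that neuron, together with the hidden rate functions in the component (Theorem~\ref{T1}). Second, if the recorded neuron receives synapses only from this component, we describe exactly which networks produce the same spike train (Theorem~\ref{T2}). In particular, a strongly connected network is completely determined. Third, a classifier that is not told the number of neurons recovers the signed graph of the component from every sufficiently long recording, almost surely (Theorem~\ref{T3}).

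The method is a second extrapolation. A burst of $n$ recorded spikes moves the potential of each postsynaptic neuron $i$ by $nw^{0\to i}$. The short-window statistics of such bursts extend uniquely from integer $n$ to all real $n$, including negative values. From the extension we isolate the histories in which one hidden neuron fires exactly when we prescribe. We call this a \textbf{virtual clamp}. The clamped neuron can then produce bursts of its own, and the construction spreads through the component.

Section~\ref{S2} defines the model. Section~\ref{S3} introduces the burst-triggered statistics, and Section~\ref{S4} constructs the virtual clamp. Section~\ref{S5} proves the identification theorems and compares them with earlier work. Section~\ref{S6} treats the classifier, Section~\ref{S7} gives the counterexamples, and Section~\ref{S8} concludes.

\section{The Partially Observed Galves-L\"ocherbach Model}\label{S2}

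A network $\cN$ consists of a finite set $I$ of neurons, weights $w^{j\to i}\in\R$ with $w^{i\to i}=0$, and rate functions $\phi_i$. Neuron $i$ has a potential $u_i$ and spikes with intensity $\phi_i(u_i)$. When $j$ spikes, $u_j$ is reset to zero and $w^{j\to i}$ is added to every other $u_i$. Only the spike train $N^0$ of one neuron $0\in I$ is recorded.

We call $i$ a \emph{child} of $j$, and $j$ a \emph{parent} of $i$, if $w^{j\to i}\ne0$. The \emph{gain} is
\[
g^{j\to i}:=\phi_i(w^{j\to i})-\phi_i(0).
\]
Its sign classifies the link as excitatory, inhibitory or null.

Neurons with no directed path to $0$ do not affect $N^0$, and we delete them once and for all. The \emph{recurrent component} $R$ consists of $0$ and the remaining neurons that can be reached from $0$. No synapse leads from $R$ to $U:=I\setminus R$. The \emph{external input} is the marked point process of the spikes of those $j\in U$ that have a child in $R$, with marks $(w^{j\to i})_{i\in R}$.

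A function on $\R$ is \emph{Pfaffian} if it is a polynomial in $x,f_1(x),\dots,f_r(x)$, where each $f_l$ is real analytic on $\R$ and $f_l'$ is a polynomial in $x,f_1,\dots,f_l$. The logistic function, $\arctan x$, $x/\sqrt{1+x^2}$, $\exp(-e^{-x})$ and the Gaussian distribution function are Pfaffian. The class is closed under sums, products and affine changes of variable. We use Khovanskii's finiteness theorem \cite{Kh,GV} in the following form:
\begin{equation}\label{zeros}
\text{a Pfaffian function on $\R$ with infinitely many zeros is identically zero.}
\end{equation}

\begin{assumption}\label{A1}
Every network considered satisfies:
\begin{enumerate}
\item \textbf{Bounded monotone rates:} each $\phi_i$ is continuous and non-decreasing, and $0<\alpha\le\phi_i\le\beta<\infty$;
\item \textbf{Effective synapses:} $g^{j\to i}\neq0$ whenever $w^{j\to i}\ne0$;
\item \textbf{Regularity:} $\phi_i$ is Pfaffian for $i\in R\setminus\{0\}$.
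\end{enumerate}
\end{assumption}

None of $I,\alpha,\beta,\phi_i$ is assumed known. If $\phi_i$ is Pfaffian and $i$ has a parent, then $\phi_i$ is analytic and non-constant, hence strictly increasing. We let potentials range over the compact interval $[-\infty,\infty]$ and extend the $\phi_i$ by continuity. An infinite potential stays infinite until it is reset.

\begin{lemma}[Regeneration]\label{Lreg}
The potentials have a unique stationary law and converge to it in total variation. Fix $\Delta>0$ and put $\rho=(\alpha\Delta/|I|)^{|I|}e^{-\beta|I|\Delta}$. Let $E$ be an event concerning the spikes in a window of length $\Delta$. Let $\Pi(E)$ be its stationary probability and $\hat\Pi_n(E)$ its frequency in $n$ consecutive windows. For every initial law and every $\eta>0$,
\begin{equation}\label{conc}
\mathbb P\big(|\hat\Pi_n(E)-\Pi(E)|>\eta\big)\le2e^{-\rho^2n\eta^2/32}.
\end{equation}
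\end{lemma}

\begin{proof}
Construct the process by thinning independent Poisson measures on $\R_+\times[0,\beta]$. Divide a window into $|I|$ equal parts. With probability $\rho$, for every $l$ the $l$th neuron has exactly one atom in the window, lying in the $l$th part and below height $\alpha$. All neurons then fire once in a fixed order, and the final state does not depend on the initial one.

Two processes driven by the same noise therefore agree after $k$ windows with probability at least $1-(1-\rho)^k$. This gives the first assertion. It also shows that $n\hat\Pi_n(E)$ has bias at most $1/\rho$, and that its Doob martingale over the windows has increments at most $2/\rho$. Azuma's inequality gives \eqref{conc} when $n\eta\ge2/\rho$. Otherwise the right side exceeds one.
\end{proof}

\section{Burst-Triggered Statistics}\label{S3}

In Sections~\ref{S3}--\ref{S5} we fix two networks $\cN,\cN'$, with arbitrary initial laws, whose recorded spike trains have the same law on some interval $(0,\Delta]$.

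\subsection{Copies and Their Operators}

To \emph{change the unit} of a neuron $i\ne0$ to $\lambda\neq0$ is to replace $u_i$, $w^{j\to i}$ and $\phi_i$ by $u_i/\lambda$, $w^{j\to i}/\lambda$ and $\phi_i(\lambda\,\cdot)$. Spike trains and gains are unchanged. We allow $\lambda<0$, which reverses the monotonicity of $\phi_i$.

A \emph{copy of level $k$} is one of the two networks, with a choice of units and with $k$ distinct neurons of $R\setminus\{0\}$ labelled $1,\dots,k$. These neurons are \emph{clamped}. The other neurons, apart from $0$, are \emph{free} and form a set $F$. The state space of the copy is $[-\infty,\infty]^{F\cup\{0\}}$. Let $\cC$ be the algebra generated by the constants and the functions $\phi_j(u_j+v)$, where $j\in F\cup\{0\}$ and $v\in\R$.

We write $\phi_j$ for multiplication by $\phi_j(u_j)$. The following operators act on functions by substitution in the argument:
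\begin{itemize}
\item $Z_j$ sets $u_j$ to zero;
\item $T_j^x$ adds $xw^{j\to i}$ to $u_i$ for each $i\in F$, leaving $u_0$ unchanged, and $T_j:=T_j^1$;
\item $\tau_j$ adds $w^{j\to0}$ to $u_0$.
\end{itemize}
Put $b=\phi_0(0)$ and $\kappa_j=\phi_0(w^{j\to0})/b$. Thus $\kappa_j\neq1$ exactly when $j$ is a parent of $0$. For $j\in F$ and $s\in\R^k$, put
\[
\vartheta_j=Z_jT_j,\qquad m_j=(w^{j\to1},\dots,w^{j\to k}),\qquad \kappa_j(s)=\kappa_je^{s\cdot m_j}.
\]
The main operators are
\begin{equation}\label{ops}
J=b^{-1}\phi_0Z_0,\qquad
A=\sum_{j\in F}\phi_j(\tau_j\vartheta_j-1)-\phi_0,\qquad
\Lambda^s=\sum_{j\in F}\phi_j\big(\kappa_j(s)\vartheta_j-1\big).
\end{equation}
They preserve $\cC$. The operator $J$ commutes with every operator involving only free coordinates, and direct substitution gives
\begin{equation}\label{JAJ}
J^2=J,\qquad J(A+b)J=J\Lambda^0.
\end{equation}
The \emph{letters of level $k$} are
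\[
A,\qquad J\Lambda^s\quad(s\in\R^k),\qquad JT_c^x\quad(0\le c\le k,\ x\in\R).
\]
A \emph{word} is a finite, possibly empty, product. Read from left to right, it lists moves in chronological order. For a measure $\mu$, we write $\mu X$ for the functional $h\mapsto\mu(Xh)$.

At level $0$, the operator $A$ generates the process killed at the next recorded spike. That spike is described by $K=bJT_0$, and a burst by $K^n=b^nJT_0^n$.

\begin{lemma}[Observable Coefficients]\label{Lobs}
Let $\mu$ be the initial law. The law of $N^0$ on $(0,\Delta]$ determines $b$, and determines $\mu(X\one)$ for every word $X$ in $A$ and $K$.
\end{lemma}

\begin{proof}
The density of having exactly $r$ recorded spikes in $(0,t_0+\dots+t_r]$, at the times $t_0,\ t_0+t_1,\dots$, is
\begin{equation}\label{density}
\mu\big(e^{t_0A}Ke^{t_1A}\cdots Ke^{t_rA}\one\big).
\end{equation}
The operators are bounded, so this is an entire function of $(t_0,\dots,t_r)$. Its derivatives at zero are the numbers $\mu(X\one)$. Finally, $b=\mu(K^2\one)/\mu(K\one)$.
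\end{proof}

\subsection{Balanced Families}

We do not know which hidden neurons correspond to each other, so we follow several labellings at once. Give a copy $a$ the sign $\chi_a=1$ if it comes from $\cN$ and $\chi_a=-1$ if it comes from $\cN'$. Letters act componentwise on tuples $h=(h_a)$ with $h_a\in\cC_a$.

A \emph{balanced family of level $k$} consists of a finite non-empty set $\cA$ of copies of level $k$, non-zero finite positive measures $\nu_a$, and a linear space $\cH$ of tuples, such that:
\begin{enumerate}
\item \textbf{Agreement:} the data $\phi_l$, $\kappa_l$ and $w^{c\to l}$, for $1\le l\le k$ and $0\le c\le k$, are the same in all copies;
\item \textbf{Saturation:} every free child of $0,\dots,k$ has an infinite potential, $\nu_a$-almost everywhere;
\item \textbf{Balance:} $\cH$ is invariant under the letters, and $\sum_{a\in\cA}\chi_a\nu_a(h_a)=0$ for all $h\in\cH$.
\end{enumerate}
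Two operations will be used to construct such families.

\begin{lemma}[Selection]\label{Lsel}
Suppose that $\sum_a\chi_a\mu_a(h_a)=0$ on a space of tuples invariant under $(Q_a)$. Assume that the $\mu_a$ are non-zero finite positive measures, and that the $Q_a$ are positive operators with $C^{-1}r_a^n\le Q_a^n\one\le Cr_a^n$ for all $n$, where $C,r_a>0$.

Then the identity also holds for the subfamily on which $r_a$ is maximal, with new non-zero finite positive measures. If $Q_a=r_aJT_c$, the new measures give infinite potentials to all free children of $c$, and free potentials that were infinite remain so.
\end{lemma}

\begin{proof}
Let $r=\max_ar_a$. The state spaces are compact, so the measures $r^{-n}\mu_aQ_a^n$ converge weakly along a common subsequence. The limit is non-zero exactly when $r_a=r$, and the identity passes to the limit. In the last case, the surviving limits are $\lim_n\mu_aJT_c^n$.
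\end{proof}

\begin{lemma}[Extrapolation in the Burst Length]\label{Lext}
Suppose that the free children of $c\in\{0,\dots,k\}$ have infinite potentials under each $\nu_a$. For a word $X$ and a tuple $h$, if
\[
x\longmapsto\sum_a\chi_a\nu_a(XJT_c^xh_a)
\]
vanishes at the positive integers, then it vanishes on $\R$.
\end{lemma}

\begin{proof}
Expand $X$ by \eqref{ops}, and expand $h_a$ into products of generators. Only the factors of $h_a$ that belong to a free child $j$ of $c$ can depend on $x$. If the term under consideration has not reset $j$, its potential is infinite and the factor does not depend on $x$. Otherwise the factor is $\phi_j(v+xw^{c\to j})$, with $v$ fixed by the term. Since $j\in R\setminus\{0\}$, integration leaves a Pfaffian function of $x$. Apply \eqref{zeros}.
\end{proof}

\begin{corollary}\label{C0}
The two networks form a balanced family of level $0$ with $\one\in\cH$.
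\end{corollary}

\begin{proof}
By Lemma~\ref{Lobs}, the initial laws balance $X\one$ for all words in $A$ and $JT_0$. Lemma~\ref{Lsel} with $Q_a=JT_0$ gives saturation and keeps both copies. Lemma~\ref{Lext}, applied to one exponent at a time, then admits the letters $JT_0^x$. Finally, \eqref{JAJ} admits $J\Lambda^0$. Take for $\cH$ the span of all words applied to $\one$.
\end{proof}

\section{The Virtual Clamp}\label{S4}

\subsection{Separating the Histories of Resets}

The rate of a hidden neuron depends on the burst length accumulated since its last reset. The next lemma allows us to distinguish terms according to where that reset occurred.

\begin{lemma}[Separation]\label{Lsep}
Let $\mathcal E$ be a finite-dimensional space of analytic functions on $\R$ that tend to zero at $+\infty$ and have finite limits at $-\infty$. Let $f$ range over the maps on $\{1,\dots,r\}$ with $f(q)\in\{0,\dots,q-1\}$. For each $f$, let $Q_f$ be a linear combination of products $\prod_{q:f(q)>0}e_q(x_q)$ with $e_q\in\mathcal E$. If
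\[
\sum_fQ_f\big((\sigma_q-\sigma_{f(q)})_{q:f(q)>0}\big)=0\qquad\text{for all }\sigma\in\R^r,
\]
then every $Q_f$ is identically zero.
\end{lemma}

\begin{proof}
The case $r=1$ is trivial. Let $r\ge2$ and fix a basis $(e_l)$ of $\mathcal E$. We claim that the functions $1$ and $e_l(\cdot-\sigma_p)$, $p<r$, are linearly independent when $\sigma_1,\dots,\sigma_{r-1}$ are sufficiently far apart.

Otherwise there are relations $d_0+\sum_pd_p(\cdot-\sigma_p)=0$, with $(d_0,d_1,\dots,d_{r-1})$ a unit vector of $\R\times\mathcal E^{r-1}$, along a sequence in which all gaps diverge. Pass to a subsequence on which these vectors converge and the order of the $\sigma_p$ is fixed. Evaluating at $\sigma_p+x$ shows that the limit of $d_p$ is constant, hence zero. The limit of $d_0$ is then zero too, a contradiction.

Now regard the assumed identity as a function of $\sigma_r$. The coefficients of $1$ and of each $e_l(\sigma_r-\sigma_p)$ vanish on an open set of $(\sigma_1,\dots,\sigma_{r-1})$. By analyticity they vanish everywhere. Each of these identities has the original form with $r-1$ in place of $r$, so induction finishes the proof.
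\end{proof}

\subsection{The Clamping Identity}

Fix a balanced family of level $k$, and $c\le k$ such that $c$ has a free child in some copy. Consider all pairs $(a,i)$ with $i$ a free child of $c$ in $a$. Change units so that $w^{c\to i}=1$ for each such child, and put
\[
\gamma_i=\phi_i(+\infty),\qquad\varepsilon_i=\phi_i-\gamma_i.
\]
For the pair $(a,i)$ define a \emph{probe}, a \emph{prescribed spike} and a \emph{release}:
\begin{equation}\label{PSE}
P^x=\varepsilon_i(u_i+x)J,\qquad
S^s=\kappa_i(s)J\vartheta_i,\qquad
E^sh=\big(\kappa_i(s)T_i-1\big)\big(h|_{u_i=+\infty}\big).
\end{equation}
For a word $X$, let $\tilde X$ be obtained by replacing the summand $j=i$ in each $A$ and $\Lambda^s$ by the constant $-\gamma_i$. Neuron $i$ receives input during $\tilde X$ but does not fire.

\begin{lemma}[Clamping Identity]\label{Lclamp}
Let $r\ge2$, let $X_1,\dots,X_{r-1}$ be words, and let $h\in\cH$. Take any $x_q\in\R$ and $s_q\in\R^k$. For $1<q<r$, choose $Y_q$ to be either $P^{x_q}$ or $P^{x_q}S^{s_q}$. Then
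\begin{equation}\label{clamp}
\sum_{(a,i)}\chi_a\nu_a\Big(\phi_iS^{s_1}\,\tilde X_1Y_2\tilde X_2\cdots Y_{r-1}\tilde X_{r-1}\,P^{x_r}E^{s_r}h_a\Big)=0.
\end{equation}
\end{lemma}

\begin{proof}
The operator
\[
G^s(\sigma):=JT_c^\sigma\Lambda^sT_c^{-\sigma}
=J\sum_{j\in F}\phi_j(u_j+\sigma w^{c\to j})\big(\kappa_j(s)\vartheta_{j,\sigma}-1\big)
\]
is a word. Here $\vartheta_{j,\sigma}$ acts as $\vartheta_j$, except that it resets $u_j$ to $-\sigma w^{c\to j}$. By balance, for all real $\sigma_1,\dots,\sigma_r$ and $M$,
\begin{equation}\label{far}
\sum_a\chi_a\nu_a\big(G^{s_1}(\sigma_1-M)X_1\cdots X_{r-1}G^{s_r}(\sigma_r-M)h_a\big)=0.
\end{equation}
Call the $r$ occurrences of $G$ the \emph{marked positions}.

\medskip\noindent\textbf{The limit $M\to+\infty$.}
Expand all operators, and expand $h_a$ into products of generators. A term specifies a summand at each occurrence of $A$, $\Lambda$ or $G$, and whether the corresponding neuron fires. Only the rate factors of free children $j$ of $c$ can depend on $\sigma$ or $M$. A reset of $j$ at marked position $p$ sets its potential to $M-\sigma_p$. There are four cases.
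\begin{enumerate}
\item The factor is at marked position $q$, and the last reset of $j$ was at marked position $p$. The factor equals $\phi_j(\sigma_q-\sigma_p+v)$, where $v$ is the input received in between.
\item The factor is in an unmarked letter or in $h_a$, and the last reset was marked. The factor tends to $\gamma_j$.
\item The factor is marked and the last reset was unmarked. The factor tends to $\phi_j(-\infty)$.
\item Both are unmarked, or $j$ has not yet been reset. The factor does not depend on $\sigma$ or $M$. In the latter situation this follows from saturation.
\end{enumerate}
Let $M\to+\infty$ in \eqref{far}, by bounded convergence. In each factor of the first kind write $\phi_j=\gamma_j+\varepsilon_j$ and expand again. Set $f(q)=p$ if position $q$ carries a factor $\varepsilon_j(\sigma_q-\sigma_p+v)$, and $f(q)=0$ otherwise.

Lemma~\ref{Lsep} applies, with $\mathcal E$ spanned by the finitely many functions $\varepsilon_j(\cdot+v)$ that occur. Hence the terms with a given $f$ sum to zero, even when the differences $\sigma_q-\sigma_{f(q)}$ are replaced by independent variables $x_q$.

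\medskip\noindent\textbf{The choice of $f$.}
Call position $1$, and each position with $Y_q=P^{x_q}S^{s_q}$, a \emph{firing position}. For $q\ge2$, let $f(q)$ be the last firing position before $q$. In a term with this $f$, all marked positions involve the same neuron $i$. Before position $r$, it fires at the firing positions and nowhere else. Conversely, every such history contributes one term with this $f$.

We sum these terms, now using $u_i$ to denote the input $v$ received since the last reset. Position $1$ gives $\phi_iS^{s_1}$. In unmarked letters only the non-firing summand of $i$ survives, and it equals $-\gamma_i$ by case~2. This gives $\tilde X_q$. A later firing position gives $P^{x_q}S^{s_q}$, and any other position $q<r$ gives $-P^{x_q}$.

At position $r$ both alternatives are allowed. In either one, $h_a$ is evaluated at $u_i=+\infty$, by case~2. Their sum is $P^{x_r}E^{s_r}h_a$. We have obtained \eqref{clamp}, up to a common sign.
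\end{proof}

\subsection{Clamping One More Neuron}

\begin{lemma}[Inductive Step]\label{Lstep}
Some non-empty set of pairs $(a,i)$, with $i$ labelled $k+1$, carries a balanced family of level $k+1$. Its space of tuples contains $(JE^sh_a)_{(a,i)}$ for all $h\in\cH$ and $s\in\R^k$.
\end{lemma}

\begin{proof}
For each pair put $\mu=\nu_a\phi_iS^0$. This is a non-zero positive measure concentrated on $\{u_i=0\}$, and $\mu J=\mu$.

\medskip\noindent\textbf{The shape of the rate function.}
We have $\mu P^x=\varepsilon_i(x)\mu$. Group the pairs according to the function $\varepsilon_i$, and choose one group. By interpolation, some polynomial in finitely many values $\varepsilon_i(x)$ equals one on that group and zero on the others. Insert the corresponding polynomial in the probes after $\phi_iS^0$ in \eqref{clamp}. This shows that \eqref{clamp}, with $s_1=0$, holds for the chosen group alone. We keep this group and denote its common function by $\varepsilon$.

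\medskip\noindent\textbf{Reading the potential.}
Distinct translates of $\varepsilon$ are linearly independent. Indeed, $d\varepsilon$ is a finite signed measure of non-zero mass, so its Fourier transform does not vanish near zero. A relation $\sum_vd_v\,\varepsilon(v+\cdot)=0$ thus makes the trigonometric polynomial with coefficients $d_v$ vanish near zero, and all $d_v$ are zero.

Consequently, on a finite set every function $\psi$ is a linear combination of the functions $\varepsilon(\cdot+x)$. At each place in \eqref{clamp}, $u_i$ takes only finitely many values, and these do not depend on the $x_q$. By linearity we may replace each probe by $\psi(u_i)J$ with arbitrary $\psi$, including $\psi=1$. Therefore
\begin{equation}\label{free}
\sum_{(a,i)}\chi_a\,\mu\big(Y\,JE^sh_a\big)=0
\end{equation}
for every product $Y$ of operators of the forms $\tilde X$, $\psi(u_i)J$ and $S^{s'}$.

For $0\le c'\le k$ we have $\mu\,JT_{c'}\,(u_iJ)\,JT_{c'}^{-1}=w^{c'\to i}\mu$. A second interpolation lets us keep a group of pairs on which all the weights $w^{c'\to i}$ agree.

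\medskip\noindent\textbf{The new letters.}
Label $i$ as $k+1$, and mark operators of level $k+1$ by the subscript $*$. On functions independent of $u_i$,
\[
\tilde A=A_*-\gamma_i,\qquad
e^{-yu_i}J\tilde\Lambda^se^{yu_i}J=J\Lambda_*^{(s,y)}-\gamma_iJ,\qquad
S^s=\kappa_i(s)JT_{k+1},
\]
for every $y\in\R$. These operators, and the $JT_{c'}^x$ with $c'\le k$, preserve independence of $u_i$. The function $JE^sh_a$ is independent of $u_i$. Hence \eqref{free} holds for all products of these operators, and we discard the coordinate $u_i$.

\medskip\noindent\textbf{The remaining data.}
For large $C$, the operator
\[
Q=1+C^{-1}(A_*-\gamma_i+bJT_0)
\]
is positive, and $Q\one=(1-\gamma_i/C)\one$. By Lemma~\ref{Lsel} we may assume that $\gamma_i$ is the same for all pairs. Then $\phi_i=\gamma_i+\varepsilon$ is common, and by linearity $A_*$ and $J\Lambda_*^{(s,y)}$ are admitted in $Y$.

Next choose $s$ so that $\kappa_ie^{s\cdot m_i}$ separates the finitely many distinct values of $(\kappa_i,m_i)$. Lemma~\ref{Lsel} with $Q=\kappa_i(s)JT_{k+1}$ makes $\kappa_i$ and $m_i$ common, which completes the agreement condition. It also admits $JT_{k+1}$ in $Y$.

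Apply Lemma~\ref{Lsel} with $Q=JT_{c'}$ for each $c'\le k+1$ to obtain saturation. Lemma~\ref{Lext}, applied to one exponent at a time, admits $JT_{k+1}^x$ for all real $x$. The span of all words of level $k+1$ applied to the tuples $JE^sh$ is therefore balanced.
\end{proof}

\section{Identification of the Recurrent Component}\label{S5}

Start from Corollary~\ref{C0} and apply Lemma~\ref{Lstep} as long as possible, obtaining spaces $\cH_0,\cH_1,\dots$. The networks are finite, so the process stops at a family $\cA$ of some level $n$. In each of its copies, none of $0,\dots,n$ has a free child. Thus $R=\{0,\dots,n\}$ in every copy, and the copies agree on the data of this component.

It remains to show that both networks are represented in $\cA$. This needs an argument, because the releases $E^s$ might have reduced the balance condition to $0=0$.

\subsection{The Releases Lose No Information}

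Let $V$ be the Banach space of tuples $(v_a)_{a\in\cA}$, where $v_a$ is a continuous function on $[-\infty,\infty]^{U_a}$. For $m\in\R^n$ define an operator on $V$, in the notation of level $n$, by
\[
B_m=\sum_{j\in U_a:\,m_j=m}\kappa_j\phi_j\vartheta_j-\one_{\{m=0\}}\sum_{j\in U_a}\phi_j.
\]
Only finitely many $B_m$ are non-zero. Put
\[
\ell(v)=\sum_{a\in\cA}\chi_a\nu_a(Jv_a),\qquad
V_0=\{v\in V:\ \ell(Xv)=0\text{ for every word $X$ in the }B_m\}.
\]
The subspace $V_0$ is closed and invariant under the $B_m$. We call a $V$-valued function \emph{negligible} if all its values lie in $V_0$.

Each $a\in\cA$ descends from a copy $a|k$ of level $k$, which we express in the labels and units of $a$. Let $\cG_k$ consist of the tuples $(g_{a|k})_{a\in\cA}$, where $g$ is independent of $u_0$ and $Jg\in\cH_k$. We view its elements as continuous $V$-valued functions of $(u_{k+1},\dots,u_n)$. On such functions,
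\begin{equation}\label{LamV}
\Lambda^s=\sum_{j=k+1}^n\phi_j\big(\kappa_j(s)\vartheta_j-1\big)+\Gamma^s,
\qquad
\Gamma^s=\sum_me^{s\cdot m_{\le k}}\,T^{(m)}B_m.
\end{equation}
Here $m_{\le k}$ denotes the first $k$ coordinates of $m$, and $T^{(m)}$ translates $(u_{k+1},\dots,u_n)$ by the remaining ones. By agreement, the first sum is the same in all copies. So $\Lambda^s$, $T_c^x$ and $E^s$ also act on functions with values in $V/V_0$.

Call a sequence of linear spaces of such functions, indexed by $k=0,\dots,n$, a \emph{ladder} if its $k$th member is invariant under $\Lambda^s$ and $T_c^x$ $(c\le k)$ and is mapped by every $E^s$ into the next member. By Lemma~\ref{Lstep}, $(\cG_k)$ is a ladder.

\begin{lemma}[Visibility]\label{Lvis}
If one member of a ladder consists of negligible functions, so do all earlier members.
\end{lemma}

\begin{proof}
Work modulo $V_0$. Let $\cG$ be the $k$th member and suppose that the next one is zero. Put $i=k+1$, and let $c\le k$ satisfy $w^{c\to i}=1$. Write $g_x=g|_{u_i=x}$ for $x\in(-\infty,\infty]$, and $w_j=w^{c\to j}$.

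For $g\in\cG$ and real $x$, the function $T_c^{-x}\Lambda^sT_c^xg$ lies in $\cG$. By \eqref{LamV}, its restriction to $u_i=+\infty$ is
\begin{equation}\label{restr}
\gamma_i\big(\kappa_i(s)T_ig_x-g_\infty\big)
+\sum_{j>i}\phi_j(u_j-xw_j)\Big(\kappa_j(s)T_j\big(g_\infty|_{u_j=xw_j}\big)-g_\infty\Big)
+\Gamma^sg_\infty.
\end{equation}
If $g_\infty=0$ for every $g\in\cG$, then \eqref{restr} vanishes and gives $g_x=0$ for all real $x$. Hence $\cG=0$, as required. We now suppose that some $g_\infty$ is non-zero and derive a contradiction.

Call $j\in\{i,\dots,n\}$ \emph{mute} if
\[
\kappa_j(s)T_jg_\infty=g_\infty\qquad\text{for all }g\in\cG,\ s\in\R^k.
\]
Neuron $i$ is mute because $E^s\cG=0$.

Let $j$ be mute. Since $T_j$ preserves the supremum norm, $\kappa_j(s)=1$ for all $s$. Thus $j$ has no child in $\{0,\dots,k\}$. Moreover $g_\infty=T_j^rg_\infty$ for all integers $r\ge1$. Letting $r\to\infty$ at finite potentials, and then using continuity, shows that no $g_\infty$ depends on the potential of a child $l>i$ of $j$.

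Fix such a child $l$. Expression \eqref{restr} is itself a restriction to $u_i=+\infty$ of a member of $\cG$, so it does not depend on $u_l$. Only two of its terms can depend on $u_l$: the one containing $g_x$, and the summand indexed by $l$. Subtracting the values at $u_l=\pm\infty$ gives
\[
|\phi_l(+\infty)-\phi_l(-\infty)|\;\big\|\kappa_l(s)T_lg_\infty-g_\infty\big\|
\le2\gamma_i\kappa_i(s)\,\|g_x-g_\infty\|.
\]
As $x\to+\infty$ the right side tends to zero, by uniform continuity on the compact state space. Since $\phi_l$ is strictly monotone, $l$ is mute.

All children of a mute neuron are therefore mute. This contradicts the existence of a directed path from $i$ to $0$.
\end{proof}

At level $n$ we have $\Lambda^s=\sum_me^{s\cdot m}B_m$. Each $B_m$ is a linear combination of these operators, so $\cG_n$ is invariant under the $B_m$. Balance gives $\cG_n\subset V_0$. Since $\one\in\cG_0$, Lemma~\ref{Lvis} yields
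\begin{equation}\label{negl}
\text{every function in every $\cG_k$ is negligible; in particular }\one\in V_0.
\end{equation}

\subsection{The Identification Theorems}

\begin{theorem}[Identification of Hidden Synapses]\label{T1}
Let $\cN,\cN'$ satisfy Assumption~\ref{A1}, with arbitrary sizes and initial laws. Suppose that their recorded spike trains have the same law on $(0,\Delta]$ for some $\Delta>0$. Then $\phi_0(0)=\phi_0'(0)$, and there is a bijection $i\mapsto i'$ from $R$ to $R'$, fixing $0$, such that
\[
g'^{\,j'\to i'}=g^{j\to i}\qquad\text{for all }i,j\in R.
\]
Moreover, for each $i\in R\setminus\{0\}$ there is $\lambda_i>0$ with
\begin{equation}\label{iso}
\phi'_{i'}(\lambda_iu)=\phi_i(u)\quad(u\in\R),\qquad
w'^{\,j'\to i'}=\lambda_iw^{j\to i}\quad(j\in R).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{negl}, $\sum_a\chi_a\nu_a(J\one)=\ell(\one)=0$. Each $\nu_a(J\one)$ is positive, so $\cA$ contains copies of both signs. Match the labels of two such copies. Agreement gives \eqref{iso}, with $\lambda_i$ the ratio of the two units. This ratio is positive because both original rate functions are strictly increasing.

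The gains into $i\ne0$ agree by \eqref{iso}. The gains into $0$ agree because $g^{j\to0}=b(\kappa_j-1)$, and $b$ is common by Lemma~\ref{Lobs}.
\end{proof}

\begin{theorem}[Characterization of Equivalent Networks]\label{T2}
Let $\cN,\cN'$ satisfy Assumption~\ref{A1}. Suppose that in each of them $\phi_0$ is Pfaffian, and the parents of $0$ form a non-empty subset of the recurrent component. Their stationary recorded spike trains have the same law if and only if there are a bijection $R\to R'$ fixing $0$ and numbers $\lambda_i>0$ such that:
\begin{enumerate}
\item \eqref{iso} holds for every $i\in R$, including $i=0$;
\item after this relabelling and change of units, the stationary external inputs have the same law.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Sufficiency.} Start the neurons outside the recurrent components in their stationary laws, and those inside at zero. The two components have the same dynamics and inputs with the same law, so the recorded trains have the same law. Lemma~\ref{Lreg} transfers this equality to the stationary trains.

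\medskip\noindent\textbf{Necessity: the recorded neuron.}
Use the final family $\cA$. Let $i$ be the largest label of a parent of $0$, and work at level $k=i-1$. There $i$ is the only free parent of $0$. With $\Phi=\phi_i\vartheta_i$,
\[
A=\Lambda^0-\kappa_i\Phi+\tau_i\Phi-\phi_0.
\]
Within each network, $\kappa_i$ determines $w^{i\to0}$ because $\phi_0$ is strictly increasing. The sequence $r\mapsto\phi_0(rw^{i\to0})$ therefore depends only on the sign of the copy. Call it $y_\pm(r)$.

Suppose that $r\ge2$ is the first integer with $y_+(r)\ne y_-(r)$. For $g\in\cG_k$, expansion gives
\[
JA^rJg=J\big(Dg+b^{-1}y_\pm(r)\Phi^rg\big).
\]
Here $D$ is a non-commutative polynomial in $\Lambda^0$ and $\Phi$ whose coefficients involve only $y_\pm(0),\dots,y_\pm(r-1)$. It is the same for both signs.

The function in parentheses belongs to $\cG_k$, so it is negligible by \eqref{negl}. The functions $Dg$ and $\Phi^rg$ are negligible because $g$ is. Subtracting shows that $\one_+\Phi^rg$ is negligible, where $\one_+$ is the indicator of the copies of positive sign.

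Now $\Phi^rg=\phi_i(u_i)\phi_i(0)^{r-1}T_i^r(g|_{u_i=0})$, so $\one_+g|_{u_i=0}$ is negligible. Replacing $g$ by $T_c^xg$, where $c\le k$ and $w^{c\to i}=1$, shows that $\one_+g$ is negligible for every $g\in\cG_k$. The spaces $\one_+\cG_0,\dots,\one_+\cG_n$ form a ladder, so Lemma~\ref{Lvis} gives $\one_+\in V_0$. This contradicts $\ell(\one_+)>0$.

Thus $y_+=y_-$ on the positive integers. By \eqref{zeros}, $\phi_0(u)=\phi_0'(\lambda_0u)$ for all $u$ and some $\lambda_0>0$. Equality of the gains and strict monotonicity give the remaining part of \eqref{iso} for $i=0$. Hence condition~1 holds for any two final copies of opposite signs.

\medskip\noindent\textbf{Necessity: the external input.}
Here $\kappa_j=1$ for $j\in U_a$. So $B_m$, for $m\ne0$, describes an input with mark $m$, and $B_0$ generates the evolution killed at the next input. Let $\mathbb Q_a$ be the law of the input of copy $a$, started from the normalized marginal of $\nu_aJ$. Its densities have the form \eqref{density}, with $B_0$ and $B_m$ in place of $A$ and $K$. Hence $\one\in V_0$ implies
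\[
\sum_a\chi_a\nu_a(J\one)\,\mathbb Q_a=0.
\]
By Lemma~\ref{Lreg}, the long-run frequencies under $\mathbb Q_a$ are almost surely those of the stationary input. Copies with different stationary input laws thus have mutually singular $\mathbb Q_a$. The sum can vanish only if two copies of opposite signs have the same stationary input law.
\end{proof}

\begin{corollary}[Complete Identification]\label{Cfull}
Consider the strongly connected networks that have at least two neurons, satisfy Assumption~\ref{A1}, and have only Pfaffian rate functions. Within this class, the stationary spike train of any one neuron determines the network, up to the labels of the other neurons and the unit of each potential.
\end{corollary}

\begin{proof}
Here $R=I$ and there is no external input. Apply Theorem~\ref{T2}.
\end{proof}

\subsection{Comparison with Earlier Identification Results}

\paragraph{1. Recorded synapses.}
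The procedures of \cite{DGNP,DS,DGNPP} classify a synapse from the trains of its two endpoints, and \cite{DGLO} estimates interactions within a sampled region. These works give explicit error bounds, which we do not improve. Theorem~\ref{T1} shows that the gain targeted in \cite{DS} is determined throughout a recurrent component by one train, even when neither endpoint is recorded.

\paragraph{2. Hidden neurons.}
Charitat, Geffray and Pouzat \cite{CGP} use simulations to estimate the connection probability of a hidden random network from a few trains. Jin and Huang \cite{JH} identify latent components of linear Hawkes processes under a faithfulness assumption and conditions on their observed descendants. For deterministic networks with a known nonlinearity, the input-output map determines the weights under non-degeneracy conditions \cite{AS,Fe}; see \cite{VB} for the removal of such conditions in feedforward networks. In Corollary~\ref{Cfull} there is no controlled input, the nonlinearities are unknown, and no weights are excluded.

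\paragraph{3. Origin of the tools.}
The use of resets and short windows comes from \cite{DGNP,DS}. Encoding a hidden Markov law by products of operators goes back to \cite{BK}. Spreading access through a graph from a few observed sites has an analogue for quantum spin systems \cite{BM}. To our knowledge, the extrapolation in the burst length and the virtual clamp are new.

\section{Consistency of the Single-Train Classifier}\label{S6}

Fix any window width $\Delta>0$. Let $E_1,E_2,\dots$ enumerate, over all $r$, the events that prescribe which of the $2^r$ equal bins of $(0,\Delta]$ contain a recorded spike. Their probabilities determine the law of $N^0$ on $(0,\Delta]$. Write $\Pi_\cN$ for the stationary probabilities and $\hat\Pi_n$ for the frequencies in $n$ consecutive windows. Put
\[
\operatorname{dist}(\Pi,\Pi')=\sup_{q\ge1}\frac{|\Pi(E_q)-\Pi'(E_q)|}{q}.
\]

A \emph{compact class} is a set of networks satisfying Assumption~\ref{A1}, with a common neuron set and signed graph, that is compact under convergence of the weights and uniform convergence of the rate functions. Fix a list $\cK_1,\cK_2,\dots$ of compact classes. For example, one countable list covers all networks, of all sizes and with all weights, whose rate functions are
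\[
\phi_i(u)=\alpha_i+\frac{\beta_i-\alpha_i}{1+e^{-(u-h_i)}},\qquad0<\alpha_i<\beta_i,\quad h_i\in\R.
\]

Given a tolerance $\eta_n$, the classifier selects the first $\cK_m$ containing a network $\cN$ with $\operatorname{dist}(\hat\Pi_n,\Pi_\cN)\le\eta_n$. It returns the signed graph of the recurrent component of that class, or an arbitrary graph if no class qualifies. Selecting the first acceptable hypothesis is a classical device \cite{Co}. We call the output \emph{correct} if it equals the true signed graph of $R$ up to the labels of the hidden neurons.

\begin{theorem}[Classification of Hidden Synapses]\label{T3}
Suppose that the true network belongs to $\bigcup_m\cK_m$, and let $\eta_n\to0$. For every initial law and all sufficiently large $n$,
\begin{equation}\label{error}
\mathbb P(\text{the output is not correct})\le4e^{-\rho^2n\eta_n^2/32},
\end{equation}
with $\rho$ as in Lemma~\ref{Lreg}. In particular, for $\eta_n=1/\log n$ the output is almost surely correct for all large $n$. If the list is finite, there is a constant tolerance for which \eqref{error} holds for all $n$ and all networks in the list.
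\end{theorem}

\begin{proof}
Summing \eqref{conc} over the events $E_q$, with deviations $q\eta_n$, bounds the probability that $\operatorname{dist}(\hat\Pi_n,\Pi_\cN)>\eta_n$ by the right side of \eqref{error}.

The map $\cN\mapsto\Pi_\cN$ is continuous on a compact class. Indeed, from zero potentials, the likelihood of the complete spike configuration on a bounded interval is continuous in the parameters. By Scheff\'e's lemma so is its law. The convergence in Lemma~\ref{Lreg} is uniform on the class, so continuity passes to the stationary law.

Let $m_*$ be the first index whose class contains a network with the true stationary probabilities. By Theorem~\ref{T1} that class gives the correct output. By compactness, the earlier classes lie at distance at least some $\zeta>0$ from the true probabilities. When $2\eta_n<\zeta$ and $\operatorname{dist}(\hat\Pi_n,\Pi_\cN)\le\eta_n$, the classifier selects $m_*$. This proves \eqref{error}, and the Borel--Cantelli lemma gives the almost sure statement.

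For a finite list, Theorem~\ref{T1} and compactness give a positive lower bound $\zeta$ on the distance between classes with different outputs. Take $\eta_n=\zeta/3$.
\end{proof}

\section{Limits of Identification}\label{S7}

Both examples rest on one symmetry. Let $(M_t)$ be a Poisson process of rate $r$, let $c>0$, and put
\[
\Psi_{r,c}(t)=\mathbb E\exp\Big(-\int_0^t\big[2+c(1-2^{-M_v})\big]\,dv\Big).
\]
On sequences define $Th(k)=h(k+1)$ and $Qh(k)=2^{-k}h(k)$. The Feynman--Kac formula gives $\Psi_{r,c}(t)=e^{-(2+r+c)t}\,(e^{t(rT+cQ)}\one)(0)$. Since $TQ=\frac12QT$, the $q$-binomial formula \cite{KC} yields
\[
\big((rT+cQ)^n\one\big)(0)=\sum_{l=0}^n\binom nl_{\!1/2}c^lr^{n-l}.
\]
This Rogers--Szeg\H{o} polynomial is symmetric in $r$ and $c$. Hence $\Psi_{1,3}=\Psi_{3,1}$.

\subsection{Neurons outside the Recurrent Component}

Let neuron $1$ fire at constant rate $r$, and let $w^{1\to0}=1$ be the only synapse. Take $\phi_0(u)=2+c(1-2^{-\max(u,0)})$. Assumption~\ref{A1} holds, and $N^0$ is a renewal process with survival function $\Psi_{r,c}$.

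The choices $(r,c)=(1,3)$ and $(3,1)$ give the same stationary spike train, while $g^{1\to0}$ equals $3/2$ and $1/2$ respectively. So the conclusion of Theorem~\ref{T1} does not extend beyond $R$. The number of neurons outside $R$ is not determined either, since a Poisson neuron can be split into two with the same synapses.

\subsection{Piecewise Linear Rate Functions}

Consider a loop of two neurons with $w^{1\to0}=1$. Let $\phi_0(u)=1$ for $u\le0$ and $\phi_0(k+1)=2+c(1-2^{-k})$ for integers $k\ge0$, with linear interpolation. Compare
\begin{align*}
\cN:&\quad c=3,\qquad w^{0\to1}=+1,\qquad\phi_1(u)=1+\min(\max(u,0),1),\\
\cN':&\quad c=1,\qquad w^{0\to1}=-1,\qquad\phi_1(u)=3+\min(\max(u,-1),0).
\end{align*}
In the stationary regime of either network, just after a recorded spike, neuron $0$ has rate $1$ and neuron $1$ has rate $2$. If neuron $1$ fires first, the remaining time to the next recorded spike has survival function $\Psi_{1,3}$ in $\cN$ and $\Psi_{3,1}$ in $\cN'$.

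The two recorded trains are therefore renewal processes with the same law. Yet the synapse $0\to1$ is excitatory in one network and inhibitory in the other. Only item~3 of Assumption~\ref{A1} fails, and $\phi_1$ has the clipped linear form used in the simulations of \cite{DS}. Some regularity of the hidden rate functions is thus necessary.

\section{Conclusions}\label{S8}

The interference that bivariate methods discard contains a full description of the hidden recurrent circuit. Three facts are responsible.
\begin{enumerate}
\item \textbf{Bursts act as stimuli.} A recorded burst displaces hidden potentials, and its effect can be extrapolated to any real length.
\item \textbf{Resets distinguish neurons.} The dependence on successive burst lengths reveals which hidden spikes come from the same neuron, even among identical neurons.
\item \textbf{Feedback returns the information.} A directed path to the recorded neuron prevents a clamped neuron from being invisible, whatever the weights.
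\end{enumerate}

The results are qualitative in one respect. The constants in Theorem~\ref{T3} depend on the network, the gap $\zeta$ is not explicit, and long bursts are rare. We make no claim that the required recordings are of practical length. Finding their minimal length, and extending the virtual clamp to leakage and delays, remain open.

\begin{thebibliography}{99}\small

\bibitem{AS} F. Albertini, E. D. Sontag. For neural networks, function determines form. \emph{Neural Networks} 6 (1993).

\bibitem{BK} D. Blackwell, L. Koopmans. On the identifiability problem for functions of finite Markov chains. \emph{Ann. Math. Statist.} 28 (1957).

\bibitem{BM} D. Burgarth, K. Maruyama. Indirect Hamiltonian identification through a small gateway. \emph{New J. Phys.} 11 (2009).

\bibitem{CGP} P. Charitat, S. Geffray, C. Pouzat. Simulation based inference of a simple neural network structure. arXiv:2604.18599.

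\bibitem{Co} T. M. Cover. On determining the irrationality of the mean of a random variable. \emph{Ann. Statist.} 1 (1973).

\bibitem{DS} E. De Santis. Synaptic classification via spike-triggered extrapolation. arXiv:2603.16884.

\bibitem{DGNP} E. De Santis, A. Galves, G. Nappo, M. Piccioni. Estimating the interaction graph of stochastic neuronal dynamics by observing only pairs of neurons. \emph{Stochastic Process. Appl.} 149 (2022).

\bibitem{DGNPP} E. De Santis, A. Galves, G. Nappo, M. Piccioni, C. Pouzat. Estimating the interaction graph of a stochastic neuronal dynamics with excitatory and inhibitory mechanisms of different type. arXiv:2612.46884.

\bibitem{DGLO} A. Duarte, A. Galves, E. L\"ocherbach, G. Ost. Estimating the interaction graph of stochastic neural dynamics. \emph{Bernoulli} 25 (2019).

\bibitem{Fe} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoam.} 10 (1994).

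\bibitem{GV} A. Gabrielov, N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}, Kluwer, 2004.

\bibitem{GL} A. Galves, E. L\"ocherbach. Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets. \emph{J. Stat. Phys.} 151 (2013).

\bibitem{HL} P. Hodara, E. L\"ocherbach. Hawkes processes with variable length memory and an infinite number of components. \emph{Adv. Appl. Probab.} 49 (2017).

\bibitem{JH} S. Jin, B. Huang. Causal structure learning in Hawkes processes with complex latent confounder networks. arXiv:2508.11727.

\bibitem{KC} V. Kac, P. Cheung. \emph{Quantum Calculus}. Springer, 2002.

\bibitem{Kh} A. G. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.

\bibitem{VB} V. Vla\v{c}i\'c, H. B\"olcskei. Affine symmetries and neural network identifiability. \emph{Adv. Math.} 376 (2021).

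\end{thebibliography}
\end{document}
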